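\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\rank}{\operatorname{rank}}

\title{Accuracy of Bayesian Semi-Supervised\\
Latent-Variable Estimation in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
In semi-supervised learning, missing labels can be estimated with a discriminative, a hybrid, or a generative likelihood.
Yamazaki derived the asymptotic Kullback--Leibler errors of the three Bayes estimators for identifiable models with positive definite Fisher information,
and found that the generative one is the best and the discriminative one is the worst.
Hierarchical models often violate these assumptions.
The present paper removes both of them for well-specified analytic models.
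We show that the three errors still have the form $c/n+o(1/n)$, and we determine the coefficients from a scaling limit of the prior.
We then examine their magnitude relation.
At almost every true parameter, the known order persists or the three coefficients coincide, according to a rank condition.
Without this exception of a null set, no relation survives:
apart from a necessary rationality condition on the discriminative coefficient,
every triple of positive numbers is attained by a well-specified two-component Gaussian mixture with a uniform prior.
\\
{\it keywords:} Latent-variable estimation, Singular models, Generative and discriminative models, Bayes statistics
\end{abstract}

\section{Introduction}
Mixtures and other hierarchical models attach a latent label to each observation.
In semi-supervised learning, some labels are given and the others must be estimated.
A generative model uses the joint distribution of the observation and the label,
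whereas a discriminative model uses only the conditional distribution of the label.
For regular models, the generative approach is the more efficient one when the model is correct \citep{Efron75,Liang08},
and the value of unlabeled data has been quantified through Fisher information \citep{Dillon10,Zhu20,Wu22}.
Harmful effects of unlabeled data are usually attributed to misspecification \citep{Cozman03}.

\citet{Yamazaki14} measured the accuracy of latent-variable (LV) estimation by the Kullback--Leibler divergence between the true and the estimated joint distributions of the labels.
Our starting point is the semi-supervised analysis of \citet{Yamazaki15}, in which $\alpha n$ of $n$ data points are labeled.
It gives the coefficients of $1/n$ in the errors $D_1(n)$, $D_2(n)$, and $D_3(n)$ of the discriminative, hybrid, and generative models,
and it shows that $D_3(n)<D_2(n)<D_1(n)$.
\citet{Yamazaki17} extended the formula to other kinds of additional data.
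These results need an identifiable parameter and positive definite Fisher information matrices.

A model without these properties is called singular.
Redundant components, hidden nodes, and low-rank constraints are typical causes.
For one i.i.d.\ sample, the free energy of a singular model is described by the algebraic geometrical theory of \citet{Watanabe09,Watanabe18}.
With this theory, \citet{Yamazaki16} showed that the error of unsupervised LV estimation has order $\ln n/n$ in redundant mixtures.
That argument subtracts two free energies and compares their divergent terms.
In the semi-supervised problem the divergent terms cancel.
The error is then decided by the constant terms of expected free energies that mix different types of data.
To our knowledge, neither the resulting coefficients nor their order has been determined for general singular models.

The present paper makes three contributions:
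\begin{enumerate}
\item The exact coefficients of the three errors are derived without identifiability and without any rank assumption on the Fisher information (Theorem \ref{th:main}).
\item At almost every true parameter, the coefficients have a closed form and are ordered as in the regular case. A rank condition is necessary and sufficient for strictness (Theorem \ref{th:generic}).
\item At the remaining parameters, the three coefficients can be prescribed independently (Theorem \ref{th:free}). Thus a correct model does not guarantee any advantage of the generative approach.
\end{enumerate}
Several tools are borrowed.
The use of resolution of singularities and the state-density calculation are due to Watanabe,
and under his hypotheses the formula for $D_1(n)$ is a consequence of his free-energy expansion.
Limit cones and Hellinger directions were used for likelihood ratio tests by \citet{Chernoff54} and \citet{Liu03}.
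Our limit measure is a tangent measure in the sense of \citet{Preiss87},
and our tail bound uses the square-root argument of \citet{Walker04}.

Section \ref{sec:data} describes the data and gives examples of singular models,
and Section \ref{sec:bayes} recalls the estimators and the error function.
The results are stated in Section \ref{sec:analysis}.
Section \ref{sec:dis} examines two small models in which the generative approach loses.
All proofs are collected in the appendix.

\section{Data Structure and Singular Models}
\label{sec:data}
\subsection{Expressions of Data and Model}
The observable variable $x$ ranges over a subset of $R^M$ with Lebesgue or counting measure, and the label is $y\in\{1,\dots,K\}$.
The pairs $(x_i,y_i)$, $i\in\mathcal I=\{1,\dots,n\}$, are drawn independently from $q(x,y)$.
Fix $0<\alpha<1$.
The labels in $\mathcal I_1=\{1,\dots,\alpha n\}$ are observed, where $\alpha n$ is rounded down if necessary.
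The available data $D$ consist of these labels and all $x_i$.
The target is $Y_2=\{y_i:i\in\mathcal I_2\}$, where $\mathcal I_2=\mathcal I\setminus\mathcal I_1$.

The generative expression is $p(x,y|w)=p(x|w)p(y|x,w)$ with prior density $\varphi(w)$.
We assume that $p(x|w)>0$ and that $q(x,y)=p(x,y|w^*)$ for some $w^*$.
This parameter need not be unique, and $q(y|x)$ may vanish.
The discriminative expression $p(y|x,\bar w)$ may have its own parameter and prior, or it may share those of the generative expression.
We write $E_q$ for the expectation over one pair $(x,y)$ and $\|\cdot\|_q$ for the norm of $L^2(q)$.

\subsection{Examples of the Model}
\begin{example}[Constrained Gaussian mixtures]
\label{ex:gauss}
Let $p(x,y|w)=a_y(w)\mathcal N(x|b_y(w),\Sigma_y(w))$,
where the ratios $a_y>0$, the means $b_y$, and the positive definite matrices $\Sigma_y$ are analytic in $w$.
Low-rank means and factor-analytic covariances give singular models of this form.
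\end{example}
The following subclass will be used for the comparison of the errors.
\begin{example}[Polynomial means]
\label{ex:poly}
Let $K=2$ and $x=(x',x'')$, and let $m(w)$ and $\delta(w)$ be polynomial maps that vanish at $w^*=0$. With identity covariances, define
\begin{align*}
p(x,y|w)=\tfrac12\,\mathcal N(x'|m(w))\,\mathcal N(x''|(-1)^y\delta(w)).
\end{align*}
The prior is uniform on a cube centered at the origin, and the discriminative expression uses the same parameter and prior.
\end{example}

\section{The Bayes LV Estimation and Its Error}
\label{sec:bayes}
The three estimators of \citet{Yamazaki15} can be written in the common form
\begin{align*}
p(Y_2|D)=\frac{\int\prod_{i\in A}p(x_i|w)\prod_{i\in\mathcal I}p(y_i|x_i,w)\varphi(w)dw}
{\int\prod_{i\in A}p(x_i|w)\prod_{i\in\mathcal I_1}p(y_i|x_i,w)\varphi(w)dw},
\end{align*}
with the following index sets:
\begin{description}
\item{(Model 1, discriminative)} $A=\emptyset$, with $\bar w$ in place of $w$;
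\item{(Model 2, hybrid)} $A=\mathcal I_2$;
\item{(Model 3, generative)} $A=\mathcal I$.
\end{description}
The error function of Model $j$ is
\begin{align*}
D_j(n)=\frac{1}{(1-\alpha)n}E\bigg[\ln\frac{\prod_{i\in\mathcal I_2}q(y_i|x_i)}{p(Y_2|D)}\bigg],
\end{align*}
where the expectation is over all $n$ pairs. For $A,B\subset\mathcal I$, define a likelihood ratio and its free energy by
\begin{align*}
\Lambda_{A,B}(w)&=\prod_{i\in A}\frac{p(x_i|w)}{q(x_i)}\prod_{i\in B}\frac{p(y_i|x_i,w)}{q(y_i|x_i)},\\
F(A,B)&=-E\ln\int\Lambda_{A,B}(w)\varphi(w)dw.
\end{align*}
Then
\begin{align}
(1-\alpha)nD_j(n)=F(A,\mathcal I)-F(A,\mathcal I_1).\label{eq:DFF}
\end{align}

\section{Asymptotic Analysis of the Error Function}
\label{sec:analysis}
\subsection{Conditions}
Let $H$ be the Hilbert space of functions $z(x,y)$ with $\|z\|^2=\int\sum_yz(x,y)^2dx<\infty$.
For a family of densities $r_w(x,y)$, $w\in W$, put
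\begin{align*}
\Delta(w)=2(\sqrt{r_w}-\sqrt q)\in H.
\end{align*}
The \emph{generative family} is $r_w=p(x,y|w)$, and the \emph{discriminative family} is $r_{\bar w}=q(x)p(y|x,\bar w)$.
We use the following conditions on a family and its prior.
\begin{description}
\item[(B1)] $W=\{w\in U:g_1(w)\ge0,\dots,g_J(w)\ge0\}$ is compact,
where $U\subset R^d$ is open and connected, and the $g_j$ are analytic and not identically zero.
The prior is a probability density $\varphi=\varphi_0\prod_jg_j^{\beta_j}$ on $W$, with $\varphi_0$ positive and continuous and $\beta_j\in R$.
Its support contains a zero of $\Delta$.
\item[(B2)] $\Delta$ is continuous on $W$ and analytic to first order.
That is, there is an analytic map $\Theta:U\to H$, not identically zero, which has the same zeros in $W$ as $\Delta$
and satisfies $\|\Delta(w)-\Theta(w)\|=o(\|\Theta(w)\|)$ as $\Theta(w)\to0$, $w\in W$.
\item[(B3)] $E_q[(\ln (q/r_w))^2]=O(\|\Delta(w)\|^2)$ as $\Delta(w)\to0$.
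\end{description}
Condition (B1) is the usual setting of singular learning theory,
and (B3) is a Hellinger form of the relatively finite variance condition \citep{Watanabe18}.
Neither uniqueness of the true parameter nor any rank of a Fisher matrix in $w$ is required.
\begin{lemma}
\label{lem:cond}
Under (B1), conditions (B2) and (B3) hold in each of the following cases.
\begin{description}
\item{(a)} $r_w=\tilde r_{\theta(w)}$ for a nonconstant analytic map $\theta:U\to R^k$, and $\tilde r_\theta$ is regular in the following sense.
It equals $q$ only at $\theta^*$;
the map $\theta\mapsto\sqrt{\tilde r_\theta}\in H$ is continuous and has an injective derivative at $\theta^*$;
and $E_q[(\ln (q/\tilde r_\theta))^2]=O(|\theta-\theta^*|^2)$.
\item{(b)} $q>0$, the map $w\mapsto r_w/q$ extends to a nonconstant analytic map $U\to L^4(q)$, and $\sup_WE_q[(\ln (q/r_w))^4]<\infty$.
\end{description}
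\end{lemma}
Case (a) with $\theta(w)=w$ is the setting of \citet{Yamazaki15}, taken with a compact parameter set and the smoothness that the saddle-point method presupposes.
Case (a) also covers both families of Example \ref{ex:gauss} at every true parameter, provided that they depend on $w$.
Indeed, the generative family lies in a regular exponential family,
and the discriminative one lies in a multinomial logistic model with quadratic features.
In the same way, it covers positive analytic models with finitely many values of $x$.
Case (b) covers the generative family when each class is itself a Gaussian location mixture with redundant components and the class ratios are bounded below.
There, $|r_w/q|\le Ce^{C|x|}$ on bounded complex parameter sets, and $|\ln (q/r_w)|\le C(1+|x|)$ on $W$.

The next lemma introduces the object that replaces the Fisher matrices. We write $\Pi(dw)=\varphi(w)dw$.
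\begin{lemma}
\label{lem:mu}
Assume (B1) and (B2). There are $\lambda>0$, an integer $\ell\ge1$, and a nonzero Borel measure $\mu$ on $H$, finite on bounded sets, such that
\begin{align}
\lim_{\epsilon\to0}\frac1{V(\epsilon)}\int f\Big(\frac{\Delta(w)}\epsilon\Big)\Pi(dw)=\int f\,d\mu,
\qquad V(\epsilon)=\epsilon^{2\lambda}\max\{1,\ln(1/\epsilon)\}^{\ell-1},\label{eq:mu}
\end{align}
for every bounded continuous $f$ with bounded support.
The same limit holds with $\Theta$ in place of $\Delta$.
Moreover, $\mu(cS)=c^{2\lambda}\mu(S)$ for $c>0$ and Borel sets $S$,
and $\{\Delta(w)/\|\Delta(w)\|:\Delta(w)\neq0\}$ is relatively compact in $H$.
If the $\beta_j$ are rational, so is $\lambda$.
\end{lemma}
The number $\lambda$ is the real log canonical threshold, or learning coefficient.
From now on, $\lambda$ and $\mu$ refer to the generative family, and $\bar\lambda$ refers to the discriminative one.

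\subsection{Asymptotic Forms}
We split $z\in H$ into a score of $x$, a score of $y$ given $x$, and a mass on labels that do not occur:
\begin{align*}
u_z(x)=\frac{\sum_y\sqrt{q(x,y)}\,z(x,y)}{q(x)},\qquad
v_z=\frac z{\sqrt q}-u_z\ \text{ on }\{q>0\},\qquad
e_z=\frac14\|z1_{\{q=0\}}\|^2.
\end{align*}
Then $E_q[v_z|x]=0$ and $\|z\|^2=\|u_z\|_q^2+\|v_z\|_q^2+4e_z$.
Let $\xi$ and $\zeta$ be independent centered Gaussian processes on $L^2(q)$ whose covariance is the inner product.
We take the jointly measurable versions given by series in an orthonormal basis.
For $s,t>0$, define
\begin{align}
\Lambda_{s,t}(z)&=\exp\Big\{\sqrt s\,\xi(u_z)-\frac s2\|u_z\|_q^2+\sqrt t\,\zeta(v_z)-\frac t2\|v_z\|_q^2-te_z\Big\},\nonumber\\
\Phi(s,t)&=-E\ln\int\Lambda_{s,t}(z)\mu(dz).\label{eq:Phi}
\end{align}
Only differences of $\Phi$ appear in the errors, so a constant factor in $\mu$ is irrelevant.

\begin{theorem}
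\label{th:main}
Assume (B1)--(B3), for the discriminative family when $j=1$ and for the generative family when $j=2,3$. Then
\begin{align*}
D_j(n)=\frac{C_j}{(1-\alpha)n}+o\Big(\frac1n\Big),
\end{align*}
where
\begin{align*}
C_1&=\bar\lambda\ln(1/\alpha),\\
C_2&=\Phi(1-\alpha,1)-\Phi(1-\alpha,\alpha),\\
C_3&=\Phi(1,1)-\Phi(1,\alpha).
\end{align*}
The function $\Phi$ is finite, and both $C_2$ and $C_3$ lie in $[0,\lambda\ln(1/\alpha)]$.
\end{theorem}

Let $I_{xy}$, $I_x$, and $I_{y|x}=I_{xy}-I_x$ be the Fisher information matrices of $p(x,y|w)$, $p(x|w)$, and $p(y|x,w)$ at $w^*$,
with the scores understood in quadratic mean.
Consider the regular case, with $w^*$ in the interior of $W$ and $\varphi$ positive and continuous there.
Then $\mu$ is Lebesgue measure on the tangent space, and a Gaussian integration gives
\begin{align*}
\Phi(s,t)=\tfrac12\ln\det(sI_x+tI_{y|x})+\text{const}.
\end{align*}
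Likewise $\bar\lambda=\dim\bar w/2$ for a regular discriminative family.
Theorem \ref{th:main} thus reduces to the three formulas of \citet{Yamazaki15}.

\subsection{Magnitude Relation}
To compare the models while the true parameter varies, we add one condition.
\begin{description}
\item[(B4)] The two families share a parameter and a prior satisfying (B1).
For each family there is an analytic map $\theta$ from $U$ to a separable Hilbert space such that,
for almost every $w^*\in W$, (B2) and (B3) hold with $\Theta(w)=L(\theta(w)-\theta(w^*))$.
Here $L$ is linear, bounded, and bounded below, and it may depend on $w^*$.
\end{description}
This holds for the models listed under case (a) above, in particular for Example \ref{ex:gauss}.
The Fisher matrices may be singular at every parameter.

\begin{theorem}
\label{th:generic}
Under (B4), the following holds for Lebesgue-almost every $w^*\in W$.
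Let $\tau_1,\dots,\tau_\rho\in[0,1]$ be the eigenvalues of $I_{y|x}$ relative to $I_{xy}$ on $R^d/\ker I_{xy}$, and put
\begin{align*}
C(s)=\frac12\sum_{j:\tau_j>0}\ln\frac{\tau_j+s(1-\tau_j)}{\alpha\tau_j+s(1-\tau_j)}.
\end{align*}
Then $C_1=C(0)$, $C_2=C(1-\alpha)$, and $C_3=C(1)$ for all $\alpha$. If
\begin{align*}
\rank I_x+\rank I_{y|x}>\rank I_{xy},
\end{align*}
then $C_3<C_2<C_1$. Otherwise $C_3=C_2=C_1$.
\end{theorem}

A true distribution that is simpler than the model typically corresponds to a null set of parameters, so Theorem \ref{th:generic} says nothing about it.
The next theorem shows that no weaker inequality can take the place of the magnitude relation there.

\begin{theorem}
\label{th:free}
Fix $0<\alpha<1$. For every rational $\lambda_0>0$ and all real $T_2,T_3>0$, there is a model of the form of Example \ref{ex:poly} with
\begin{align*}
C_1=\lambda_0\ln(1/\alpha),\qquad C_2=T_2,\qquad C_3=T_3.
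\end{align*}
\end{theorem}
By Lemma \ref{lem:mu}, the rationality of $\lambda_0$ is necessary.
The theorem therefore describes exactly the positive triples that occur with a uniform prior.
In particular, all six strict orders occur, and the ratio of any two errors can be arbitrarily large.

\section{Discussions}
\label{sec:dis}
\subsection{A Complete Reversal with One Parameter}
In Example \ref{ex:poly}, take $w\in[-2,2]$, $m(w)=w(w-1)^2$, and $\delta(w)=w^2(w-1)$.
The true parameters are $0$ and $1$, and $\bar\lambda=1/4$.
Let $Y=e^{(\zeta^2-\xi^2)/2}$ with independent standard normal variables $\xi$ and $\zeta$, and consider the strictly increasing function
\begin{align*}
G(\kappa)=E\ln\frac{1+\kappa\alpha^{-1/2}Y}{1+\kappa Y}.
\end{align*}
Eq.~\ref{eq:block} in the appendix gives $C_2=G(\sqrt{1-\alpha})$ and $C_3=G(1)$.
Since $Y$ and $1/Y$ have the same law, $G(\alpha^{1/4})=\frac14\ln(1/\alpha)=C_1$.
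Hence the generative model is strictly the worst for every $\alpha$, and
\begin{align*}
C_1<C_2<C_3\qquad\text{for }\ \alpha<(3-\sqrt5)/2.
\end{align*}

The cause is the division of the posterior between the two true parameters.
Near $w=0$, the observations $x_i$ locate $w$ to order $n^{-1/2}$, and the classifier is then correct to order $1/n$.
Near $w=1$, they carry no first-order information, and the classifier fluctuates at order $n^{-1/2}$.
Additional factors $p(x_i|w)$ narrow the first peak but not the second.
They thereby shift posterior mass to the peak with the worse classifier.

\subsection{The Effect of a Constraint on the Parameter}
The generative model can lose even when it is identifiable, $I_{xy}$ is positive definite, and $W$ is convex.
Let $p(x,y|w)=\frac12\mathcal N(x|b_y,1)$ for $x\in R$ and $y\in\{1,2\}$.
All three models use the uniform prior on the triangle $|b_1|\le2b_2\le2$, and the true parameter is its vertex $b_1=b_2=0$.
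Put $m=(b_1+b_2)/2$ and $\delta=(b_2-b_1)/2$.
The logistic coefficients $(2\delta,-2m\delta)$ have norm comparable to $|\delta|$, so $\bar\lambda=1/2$.

The measure $\mu$ is Lebesgue measure on the wedge spanned by $(3,-1)$ and $(-1,3)$ in the $(m,\delta)$ plane,
with $\|u_z\|_q=|m|$ and $\|v_z\|_q=|\delta|$.
In the coordinates $(\sqrt s\,m,\sqrt t\,\delta)$, this wedge has the angle
\begin{align*}
\vartheta(s,t)=\frac\pi2+\arctan\Big\{\frac38\Big(\sqrt{s/t}+\sqrt{t/s}\Big)\Big\}.
\end{align*}
Completing the square in Eq.~\ref{eq:Phi} gives $\Phi(s,t)=\frac12\ln(st)+J(\vartheta(s,t))+\text{const}$.
Here $J(\vartheta)$ is the expected negative logarithm of the probability of a wedge of angle $\vartheta$
under a unit Gaussian whose center is a standard normal vector.
By rotation invariance and inclusion of wedges, $J$ is well defined and strictly decreasing.
Since $\vartheta(1,1)<\vartheta(1,\alpha)$, we obtain $C_3>\frac12\ln(1/\alpha)=C_1$ for every $\alpha$.

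\subsection{Comparison with the Unsupervised Estimation}
Suppose that a Gaussian location mixture has $K$ components, with means in a box and a Dirichlet prior on the ratios,
and that only the labels $y\le K^*<K$ occur.
Use $\sqrt{a_y}$ as a coordinate for $y>K^*$.
Let $\Theta$ equal $\Delta$ on these labels, and let it be the linearization of $\Delta$ in $(a_y,b_y)$ on the others.
Then (B1)--(B3) hold for the generative family.
The unsupervised error has order $\ln n/n$ in this model \citep{Yamazaki16}.
Theorem \ref{th:main} shows that any positive fraction of labels removes the logarithm, and its bound has $\ln(1/\alpha)$ in the place of $\ln n$.

\section{Conclusion}
We derived the asymptotic errors of discriminative, hybrid, and generative Bayes LV estimation in singular models.
A scaling limit of the prior takes over the role of the Fisher information matrices.
The generative model is at least as accurate as the other two at almost every true parameter,
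while at exceptional parameters the three coefficients can be chosen independently.
The analysis assumes a well-specified model, a compact parameter set, and a fixed ratio of labels.
Misspecification and vanishing ratios are not treated here.

\section*{Appendix}
Throughout, $c$ and $C$ denote positive constants that may change from line to line.
Lemma \ref{lem:mu} is proved first, because its first step is also used for Lemma \ref{lem:cond}.

\subsection*{Proof of Lemma \ref{lem:mu}}
We use simultaneous resolution of singularities \citep{Hironaka64,Watanabe09} in the following form.
Given finitely many analytic functions on $U$, none identically zero,
there is a proper analytic map $\pi$ from a $d$-dimensional manifold onto a neighborhood of $W$ that is an isomorphism outside null sets.
Every point of the manifold is the center of coordinates $\omega$ in which the pulled-back functions and the Jacobian of $\pi$
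are monomials times nonvanishing analytic functions.

Apply this to $\|\Theta\|^2,g_1,\dots,g_J$.
Cover $\pi^{-1}(W)$ by finitely many charts, scaled to $(-1,1)^d$ and so small that the power series involved converge absolutely near the closed cube.
In a chart, $\|\Theta\circ\pi\|$ is comparable to $|\omega^k|$ for a multi-index $k$.
The derivatives of $\Theta\circ\pi$ in $\omega_i$ of order less than $k_i$ therefore vanish on $\{\omega_i=0\}$. Hence
\begin{align}
\Theta(\pi(\omega))=\omega^k\Xi(\omega),\label{eq:factor}
\end{align}
where $\Xi$ is analytic, $H$-valued, and nowhere zero on the closed cube.

Each $g_j\circ\pi$ has constant sign on each open orthant.
Using a partition of unity whose members are positive at the centers of their charts,
we write $\Pi$ as a finite sum of images of measures $\omega^h\psi(\omega)d\omega$ on $[0,1]^d$.
Here $\psi\ge0$ is continuous and $\psi(0)>0$, so integrability forces $h_i>-1$.
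Terms with $k=0$ do not contribute to $\int f(\Theta/\epsilon)d\Pi$ for small $\epsilon$.
Some term has $k\neq0$, because the support of $\Pi$ contains a zero of $\Theta$.

For such a term, let $2\lambda'=\min_{k_i>0}(h_i+1)/k_i$.
Write $\omega=(\omega',\omega'')$, where $\omega'$ consists of the $\ell'$ minimizing coordinates.
For these coordinates put $t_i=-k_i\ln\omega_i$, so that $\omega_i^{h_i}d\omega_i$ becomes $e^{-2\lambda't_i}dt_i/k_i$.
Let $T=\sum t_i$ and $\sigma=\omega^k/\epsilon$.
Then $\omega^hd\omega$ becomes
\begin{align*}
c\,\epsilon^{2\lambda'}T^{\ell'-1}1_{\{T>0\}}\,\sigma^{2\lambda'-1}(\omega'')^{h''-2\lambda'k''}d\sigma\,d\omega'',
\qquad T=\ln\frac{(\omega'')^{k''}}{\epsilon\sigma},
\end{align*}
times the uniform distribution of $(t_i/T)_i$ on the simplex.
As $\epsilon\to0$, we have $T/\ln(1/\epsilon)\to1$ and $\omega'\to0$ almost everywhere in the new variables.
Moreover, $T\le\ln(1/\epsilon)+|\ln\sigma|$, the exponents of $\omega''$ exceed $-1$, and $f(\sigma\Xi)$ vanishes for large $\sigma$.
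By dominated convergence, the term divided by $\epsilon^{2\lambda'}(\ln(1/\epsilon))^{\ell'-1}$ tends to
\begin{align*}
c\iint f\big(\sigma\Xi(0,\omega'')\big)\,\psi(0,\omega'')\,\sigma^{2\lambda'-1}(\omega'')^{h''-2\lambda'k''}d\sigma\,d\omega''.
\end{align*}
This defines a nonzero measure that is finite on bounded sets and homogeneous of degree $2\lambda'$.
Let $\lambda$ be the smallest $\lambda'$, let $\ell$ be the largest $\ell'$ among the terms attaining it,
and let $\mu$ be the sum of the measures with $(\lambda',\ell')=(\lambda,\ell)$.
This proves Eq.~\ref{eq:mu} for $\Theta$, together with the homogeneity.
If the $\beta_j$ are rational, so are $h$ and $\lambda$.

By Eq.~\ref{eq:factor}, the vectors $\Theta/\|\Theta\|$ lie in a compact set.
A sequence in $W$ has a convergent subsequence.
If its limit is not a zero of $\Delta$, then $\Delta/\|\Delta\|$ converges along it.
Otherwise $\Delta/\|\Delta\|-\Theta/\|\Theta\|\to0$ by (B2).
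This proves the relative compactness.
By (B2) and compactness, $\|\Delta\|$ and $\|\Theta\|$ are comparable on $W$.
Thus $f(\Delta/\epsilon)-f(\Theta/\epsilon)$ vanishes outside $\{\|\Theta\|\le C\epsilon\}$, a set of prior mass $O(V(\epsilon))$.
On that set, $\Theta/\epsilon$ stays in a fixed compact set and $(\Delta-\Theta)/\epsilon\to0$ uniformly.
So the difference tends to zero uniformly, and Eq.~\ref{eq:mu} follows for $\Delta$.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:cond}}
In case (a), let $L$ be the derivative of $2\sqrt{\tilde r_\theta}$ at $\theta^*$, and put $\Theta=L(\theta(w)-\theta^*)$.
Injectivity of $L$ gives (B2).
Then $\|\Delta(w)\|$ is comparable to $|\theta(w)-\theta^*|$ on $W$, which gives (B3).

In case (b), put $\gamma_w=r_w/q-1$ and $\Theta=\sqrt q\,\gamma_w$.
Continuity of $r_w$ in $L^1$ implies continuity of $\Delta$.
The derivation of Eq.~\ref{eq:factor} uses only the analyticity of $\Theta$, and we may choose the charts so that the series of $\gamma_{\pi(\omega)}$ converges in $L^4(q)$.
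Then $\Xi/\sqrt q$ is bounded in $L^4(q)$, so $(E_q\gamma_w^4)^{1/2}\le C\|\Theta\|^2$.
Since
\begin{align*}
|\Delta-\Theta|=\sqrt q\,(\sqrt{1+\gamma_w}-1)^2\le\sqrt q\,\gamma_w^2,
\end{align*}
(B2) follows. Finally, $f=\ln(q/r_w)$ satisfies $f^2\le4\gamma_w^2$ when $\gamma_w\ge-1/2$, and
\begin{align*}
E_q[f^21_{\{\gamma_w<-1/2\}}]\le(E_qf^4)^{1/2}(16E_q\gamma_w^4)^{1/2}\le C\|\Theta\|^2.
\end{align*}
This gives (B3).
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:main}}
Let $A,B\subset\mathcal I$ satisfy $|A|/n\to s>0$ and $|B|/n\to t>0$. Write
\begin{align*}
\Lambda_n=\Lambda_{A,B},\quad V_n=V(n^{-1/2}),\quad
Z_n=\frac1{V_n}\int\Lambda_n\,d\Pi,\quad Z(s,t)=\int\Lambda_{s,t}\,d\mu.
\end{align*}
Steps 1--5 show that $\Phi(s,t)$ is finite and
\begin{align}
F(A,B)=-\ln V_n+\Phi(s,t)+o(1).\label{eq:F}
\end{align}

\paragraph{Step 1: marginal and conditional parts.}
Let $\Delta^x$ and $\Delta^c$ be the maps $\Delta$ of the families $p(x|w)q(y|x)$ and $q(x)p(y|x,w)$.
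Each data point contributes to $\Lambda_n$ a factor $r^{(i)}_w/q$,
where $r^{(i)}_w$ is one of these two densities, $p(x,y|w)$, or $q$.
For fixed $x$, consider the nonzero vectors $P=(\sqrt{p(x,y|w)})_y$ and $Q=(\sqrt{q(x,y)})_y$ in $R^K$. Then
\begin{align*}
\Delta=2(P-Q),\qquad\Delta^x=2(|P|-|Q|)\frac Q{|Q|},\qquad\Delta^c=2\Big(\frac{|Q|}{|P|}P-Q\Big).
\end{align*}
Hence $|\Delta-\Delta^c|=|\Delta^x|\le|\Delta|$ for each $x$. In particular, $|\Delta^c|\le2|\Delta|$ and
\begin{align}
\|\Delta\|\le\|\Delta^x\|+\|\Delta^c\|.\label{eq:split}
\end{align}
A convergent sequence in $H$ has a subsequence that converges almost everywhere and is dominated by an element of $H$.
The pointwise bounds and dominated convergence therefore show that $\Delta^x$ and $\Delta^c$ are continuous on $W$.
After differentiating the above expressions at $P=Q$, the same argument shows that, if $\epsilon_j\to0$ and $\Delta(w_j)/\epsilon_j\to z$, then
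\begin{align}
\Delta^x(w_j)/\epsilon_j\to\sqrt q\,u_z,\qquad\Delta^c(w_j)/\epsilon_j\to z-\sqrt q\,u_z\qquad\text{in }H.\label{eq:deriv}
\end{align}
It follows that the triples $(\Delta,\Delta^x,\Delta^c)/\|\Delta\|$ form a relatively compact set.
Indeed, along a convergent sequence in $W$, we use continuity if the limit is not a zero of $\Delta$,
and Lemma \ref{lem:mu} with Eq.~\ref{eq:deriv} if it is.

\paragraph{Step 2: finitely many parameters.}
We use Le Cam's expansion \citep[cf.][Theorem 7.2]{vdV98}.
Let $r_n$ be densities with $2\sqrt n(\sqrt{r_n}-\sqrt q)\to z'$ in $H$, and put $T_n=2(\sqrt{r_n/q}-1)$.
Then $\sqrt nT_n\to g=z'/\sqrt q$ in $L^2(q)$, and
\begin{align*}
nE_qT_n=-n\|\sqrt{r_n}-\sqrt q\|^2\to-\tfrac14\|g\|_q^2-e_{z'}.
\end{align*}
Thus $E_qg=0$ and $\max_{i\le n}|T_n(x_i,y_i)|\to0$ in probability.
Since $\ln(r_n/q)=T_n-T_n^2/4+o(T_n^2)$, Chebyshev's inequality and the law of large numbers give, for index sets $S\subset\mathcal I$,
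\begin{align*}
\sum_{i\in S}\ln\frac{r_n}q(x_i,y_i)=\frac1{\sqrt n}\sum_{i\in S}g(x_i,y_i)-\frac{|S|}n\Big(\frac12\|g\|_q^2+e_{z'}\Big)+o_p(1).
\end{align*}
Now let $\sqrt n\Delta(w_n)\to z$. Apply this on $A\cap B$, $A\setminus B$, and $B\setminus A$, using Eq.~\ref{eq:deriv}:
\begin{align*}
\ln\Lambda_n(w_n)={}&\frac1{\sqrt n}\sum_{i\in A}u_z(x_i)+\frac1{\sqrt n}\sum_{i\in B}v_z(x_i,y_i)\\
&-\frac s2\|u_z\|_q^2-\frac t2\|v_z\|_q^2-te_z+o_p(1).
\end{align*}
Every $u_z$ is uncorrelated with every $v_{z'}$.
By the central limit theorem, $\Lambda_n(w_n)\to\Lambda_{s,t}(z)$ in law, jointly for finitely many such sequences.
The $i$th factor of $\Lambda_n$ has as its mean the mass of $r^{(i)}_{w_n}$ on $\{q>0\}$.
This mass is $1$ for $i\notin B$ and $1-(e_z+o(1))/n$ for $i\in B$. So
\begin{align}
1\ge E\Lambda_n(w_n)\to e^{-te_z}=E\Lambda_{s,t}(z).\label{eq:mean}
\end{align}

\paragraph{Step 3: the central region.}
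For $R\ge1$, let $Z_n^R$ and $Z^R$ be the parts of $Z_n$ and $Z(s,t)$ coming from $W_n=\{\sqrt n\|\Delta\|\le R\}$ and $\{\|z\|\le R\}$.
By homogeneity, spheres centered at the origin are $\mu$-null.
Lemma \ref{lem:mu} thus gives $\Pi(W_n)/V_n\to\mu(\|z\|\le R)>0$.
It also shows that, under $\Pi_n=\Pi(\cdot|W_n)$, the law of $\sqrt n\Delta$ converges weakly to the normalized restriction $\mu_R$ of $\mu$ to the ball.

Draw $w^1,\dots,w^N$ from $\Pi_n$ and $z^1,\dots,z^N$ from $\mu_R$, independently of each other and of everything else.
By Skorokhod's representation and Step 2, $(\Lambda_n(w^j))_{j\le N}$ converges in law to $(\Lambda_{s,t}(z^j))_{j\le N}$.
By Eq.~\ref{eq:mean} the means converge too, so the nonnegative variables $\Lambda_n(w^1)$ are uniformly integrable.
Truncation at a level $T$ gives
\begin{align*}
E\Big|\frac1N\sum_{j=1}^N\Lambda_n(w^j)-\int\Lambda_n\,d\Pi_n\Big|\le\frac T{\sqrt N}+2E\big[\Lambda_n(w^1)1_{\{\Lambda_n(w^1)>T\}}\big].
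\end{align*}
The left side therefore tends to zero as $N\to\infty$, uniformly in $n$.
The same bound applies to $\Lambda_{s,t}$ and $\mu_R$. Hence $Z_n^R\to Z^R$ in law.

\paragraph{Step 4: the outer region.}
By Step 1, the shell $\{\epsilon<\|\Delta\|\le2\epsilon\}$ can be divided into at most $N_0$ Borel cells
on which each of $\Delta$, $\Delta^x$, and $\Delta^c$ has diameter at most $\epsilon/4$.
The number $N_0$ does not depend on $\epsilon$.
Fix a cell $S$ and $w_0\in S$.
By Eq.~\ref{eq:split}, the inequality $2\|(r^{(i)}_{w_0})^{1/2}-\sqrt q\|\ge\epsilon/2$ holds for all $i\in A$ or for all $i\in B$.
Hellinger balls are convex. For these $i$, every mixture $\bar r$ of $\{r^{(i)}_w:w\in S\}$ thus satisfies $2\|\sqrt{\bar r}-\sqrt q\|\ge\epsilon/4$, and
\begin{align*}
E_q\sqrt{\bar r/q}=1-\tfrac12\|\sqrt{\bar r}-\sqrt q\|^2\le1-\epsilon^2/128.
\end{align*}
For the other $i$, this expectation is at most one.
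Inserting the $i$th data point multiplies the integral over $S$ by $(\bar r/q)(x_i,y_i)$, where $\bar r$ is such a mixture determined by the earlier points.
Successive conditioning yields, for large $n$,
\begin{align*}
E\Big(\int_S\Lambda_n\,d\Pi\Big)^{1/2}\le\Pi(S)^{1/2}e^{-cn\epsilon^2}.
\end{align*}
We have $\Pi(\|\Delta\|\le\epsilon)\le CV(\epsilon)$ for all $\epsilon>0$, and $V(a\epsilon)\le a^{2\lambda}V(\epsilon)$ for $a\ge1$.
Summing over the cells and over $\epsilon=2^jR/\sqrt n$, we obtain
\begin{align*}
E(Z_n-Z_n^R)^{1/2}\le C\sum_{j\ge0}(2^jR)^\lambda e^{-c4^jR^2}.
\end{align*}
This bound is independent of $n$ and tends to zero as $R\to\infty$.
Since $EZ_n^1$ is bounded, so is $E\sqrt{Z_n}$.
By Step 3 and Fatou's lemma, $E\sqrt{Z^R}$ is then bounded in $R$.
Therefore $Z^R\uparrow Z(s,t)\in(0,\infty)$ almost surely, and $Z_n\to Z(s,t)$ in law.

\paragraph{Step 5: expectations.}
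The bound on $E\sqrt{Z_n}$ makes the positive part of $\ln Z_n$ uniformly integrable.
For the negative part, take $R=1$ in Step 3. Jensen's inequality gives
\begin{align*}
\ln Z_n\ge\ln\frac{\Pi(W_n)}{V_n}+\int\ln\Lambda_n\,d\Pi_n.
\end{align*}
It thus suffices to bound $E(\ln\Lambda_n(w))^2$ uniformly for $w\in W_n$.

Put $f=\ln(q(x,y)/p(x,y|w))$, $f^x=\ln(q(x)/p(x|w))$, and $f^c=f-f^x$.
The inequality $\ln a\le2(\sqrt a-1)$ and the nonnegativity of the conditional Kullback--Leibler divergence give
\begin{align*}
-2\big(\sqrt{p(x|w)/q(x)}-1\big)\le f^x\le E_q[f|x].
\end{align*}
So $\|f^x\|_q^2\le\|\Delta^x\|^2+\|f\|_q^2$. By (B3), the second moments of $f$, $f^x$, and $f^c$ are $O(1/n)$ on $W_n$.
With $T=2(e^{-f/2}-1)$, we have $f+T\le(f^2+T^2)/4$, $E_qT=-\|\Delta\|^2/4$, and $E_qT^2\le\|\Delta\|^2$.
Hence $E_qf=O(1/n)$.
The means of $f^x$ and $f^c$ are nonnegative and sum to $E_qf$.
Thus $\ln\Lambda_n(w)$ is a sum of at most $n$ independent terms whose means and variances are $O(1/n)$, which gives the required bound.
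We conclude that $E\ln Z_n\to E\ln Z(s,t)$ and that the limit is finite. This is Eq.~\ref{eq:F}.

\paragraph{Step 6: the coefficients.}
Eqs.~\ref{eq:DFF} and \ref{eq:F} give the formulas for $C_2$ and $C_3$.
They are nonnegative, being limits of Kullback--Leibler divergences.
Since $\Lambda_{cs,ct}(z)=\Lambda_{s,t}(\sqrt c\,z)$, the homogeneity of $\mu$ implies
\begin{align}
\Phi(cs,ct)=\Phi(s,t)+\lambda\ln c.\label{eq:hom}
\end{align}
In particular, $\Phi$ is finite for all $s,t>0$.
For $s'>s$, represent $\sqrt{s'}\xi$ as $\sqrt s\,\xi'+\sqrt{s'-s}\,\xi''$ with independent copies $\xi'$ and $\xi''$.
The average of $Z(s',t)$ over $\xi''$ has the law of $Z(s,t)$, so $\Phi(s',t)\ge\Phi(s,t)$ by Jensen's inequality. Therefore
\begin{align*}
\Phi(s,1)-\Phi(s,\alpha)\le\Phi(s,1)-\Phi(\alpha s,\alpha)=\lambda\ln(1/\alpha).
\end{align*}
For Model 1, regard $q(x)p(y|x,\bar w)$ as a generative family.
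Its marginal likelihood ratios equal one, so $F(\emptyset,B)=F(B,B)$.
Eqs.~\ref{eq:DFF}, \ref{eq:F}, and \ref{eq:hom} for this family, at $(s,t)=(1,1)$ and $(\alpha,\alpha)$, give $C_1=\bar\lambda\ln(1/\alpha)$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:generic}}
We first show, for either family and almost every $w^*$,
that the limit measure is Lebesgue measure on the range of the derivative $\Theta'(w^*)$.

Let $\rho\ge1$ be the maximal rank of $\theta'$ on $U$.
The rank is smaller only on the zero set of a nonzero analytic function, which is null.
By the constant rank theorem, the rest of $U$ is covered by countably many open sets $O_j$,
on each of which $\theta$ is a submersion onto an embedded $\rho$-dimensional manifold $M_j$.
Submersions pull null sets back to null sets.
Hence the image $\nu$ of $\Pi$ under $\theta$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^\rho$,
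and it has a density $\psi_j$ on $M_j$.

We use the following density theorem \citep[2.10.19]{Federer69}.
For a finite Borel measure $\nu$ on a separable metric space and a Borel set $M_j$,
the ball of radius $\epsilon$ around $z$ has $\nu$-mass $o(\epsilon^\rho)$ outside $M_j$, for $\mathcal H^\rho$-almost every $z\in M_j$.
Thus $\nu$-almost every $z\in M_j$ has this property and is a Lebesgue point of $\psi_j$ with $0<\psi_j(z)<\infty$.
At such a point, for bounded continuous $f$ with bounded support,
\begin{align*}
\epsilon^{-\rho}\int f\Big(\frac{z'-z}\epsilon\Big)\nu(dz')\to\psi_j(z)\int_{T_zM_j}f\,d\mathcal H^\rho.
\end{align*}
Since $\varphi>0$ almost everywhere on $W$, this holds at $z=\theta(w^*)$ for almost every $w^*\in O_j\cap W$.
The tangent space $T_zM_j$ is the range of $\theta'(w^*)$.
As $L$ is bounded below, we may use $f\circ L$ as the test function.
Comparison with Lemma \ref{lem:mu} proves the claim, and it shows that the learning coefficient is $\frac12\rank\Theta'(w^*)$.

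Fix a $w^*$ at which the claim holds for both families.
We may assume that it is interior to $W$, because the boundary lies in the zero sets of the $g_j$.
By (B2), $\Delta'(w^*)=\Theta'(w^*)$.
Let $\mathcal T$ be the range of this derivative for the generative family.
On $\{q=0\}$ we have $\Delta\ge0$, and $\mathcal T$ is a linear space, so $e_z=0$ on $\mathcal T$.
By Eq.~\ref{eq:deriv}, the matrices $I_{xy}$, $I_x$, and $I_{y|x}$ represent the forms $\|z\|^2$, $\|u_z\|_q^2$, and $\|v_z\|_q^2$ at $z=\Delta'(w^*)h$, $h\in R^d$.
The same equation, applied to $\Delta^c$, shows that $\bar\lambda=\frac12\rank I_{y|x}$.
This rank is the number of positive $\tau_j$, so $C_1=C(0)$.

Choose an orthonormal basis of $\mathcal T$ in which $\|v_z\|_q^2$ is diagonal with entries $\tau_j$.
Then $\|u_z\|_q^2$ is diagonal with entries $1-\tau_j$. Gaussian integration in Eq.~\ref{eq:Phi} gives
\begin{align*}
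\Phi(s,t)=\frac12\sum_j\ln\{s(1-\tau_j)+t\tau_j\}+\text{const},
\end{align*}
and hence $C_2=C(1-\alpha)$ and $C_3=C(1)$.
A term of $C(s)$ is constant if $\tau_j=1$ and strictly decreasing in $s$ if $0<\tau_j<1$.
The number of terms of the second kind is $\rank I_x+\rank I_{y|x}-\rank I_{xy}$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:free}}
\paragraph{Step 1: additivity.}
In Example \ref{ex:poly}, Lemma \ref{lem:cond}(a) applies to the generative family with $\theta=(m,\delta)$.
The scores are $u=m^\top x'$ and $v=(-1)^y\delta^\top x''$.
So $\mu$ is the scaling limit of the prior distribution of $(m(w),\delta(w))$, and
\begin{align*}
\Lambda_{s,t}(m,\delta)=\exp\Big\{\sqrt s\,\xi^\top m-\frac s2|m|^2+\sqrt t\,\zeta^\top\delta-\frac t2|\delta|^2\Big\}
\end{align*}
with independent standard normal vectors $\xi$ and $\zeta$.
The classifier is logistic with coefficient $2\delta$.
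Thus $2\bar\lambda$ is the exponent of $\epsilon$ in $\Pi(|\delta(w)|\le\epsilon)$.

Given several such models with parameters in cubes $[-2,2]^d$, concatenate their parameters, their maps $m$, and their maps $\delta$.
The result is again of the form of Example \ref{ex:poly}.
Its limit measures are products, up to constant factors, and the integral in Eq.~\ref{eq:Phi} factorizes.
Hence $(C_1,C_2,C_3)$ is additive under concatenation.

\paragraph{Step 2: a building block.}
Let $w^\circ\in R^d$ be a unit vector, $k\ge1$ an integer, $a\ge0$, and $b>0$. On $[-2,2]^d$, put
\begin{align*}
m(w)=|w-w^\circ|^2w+a|w|^2(w-w^\circ),\qquad\delta(w)=b|w|^{2k}(w-w^\circ).
\end{align*}
Then $\Pi(|\delta|\le\epsilon)$ is comparable to $\epsilon^{d/(2k)}$, so $\bar\lambda=d/(4k)$.
The zeros of $(m,\delta)$ are $0$ and $w^\circ$, where the derivatives are $h\mapsto(h,0)$ and $h\mapsto(ah,bh)$.
So $\mu$ is proportional to the sum of the images of Lebesgue measure under these two maps.
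Gaussian integration gives $\Phi(s,t)=\frac d2\ln s-E\ln(1+R_{s,t})+\text{const}$, where
\begin{align*}
R_{s,t}=\Big(\frac s{a^2s+b^2t}\Big)^{d/2}e^{(|\eta|^2-|\xi|^2)/2},\qquad
\eta=\frac{a\sqrt s\,\xi+b\sqrt t\,\zeta}{\sqrt{a^2s+b^2t}}.
\end{align*}
Consequently,
\begin{align}
\Phi(s,1)-\Phi(s,\alpha)=E\ln(1+R_{s,\alpha})-E\ln(1+R_{s,1}).\label{eq:block}
\end{align}
In particular, $C_2$ and $C_3$ do not depend on $k$.

\paragraph{Step 3: blocks in which $C_3$ dominates.}
Take $a=0$ and $b=\kappa^{-1/d}$. Put $Y=e^{(|\zeta|^2-|\xi|^2)/2}$, $\beta=(1-\alpha)^{d/2}$, and
\begin{align*}
G(\kappa)=E\ln\frac{1+\kappa\alpha^{-d/2}Y}{1+\kappa Y}.
\end{align*}
By Eq.~\ref{eq:block}, $(C_2,C_3)=(G(\beta\kappa),G(\kappa))$.
The function $G$ is continuous and strictly increasing on $[0,\infty)$, with $G(0)=0$.
Since $\ln(1+x)\le\sqrt x$ and $E\sqrt Y<\infty$, we have $G(\kappa)\le C\sqrt\kappa$. It follows that
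\begin{align*}
\liminf_{j\to\infty}\frac{G(\beta^{j+1})}{G(\beta^j)}\le\liminf_{j\to\infty}G(\beta^j)^{1/j}\le\sqrt\beta.
\end{align*}
Choose $d$ with $\sqrt\beta<T_2/(4T_3)$.
Then choose $\kappa_0=\beta^j$ with $G(\kappa_0)\le T_3$ and $G(\beta\kappa_0)/G(\kappa_0)\le T_2/(4T_3)$.
The integer $N=\lceil T_3/G(\kappa_0)\rceil$ satisfies $NG(\kappa_0)\le2T_3$, so
\begin{align}
NG(\kappa_0)\ge T_3,\qquad0\le NG(\beta\kappa)\le T_2/2\quad(0\le\kappa\le\kappa_0).\label{eq:P}
\end{align}

\paragraph{Step 4: blocks in which $C_2$ dominates.}
Take a one-dimensional block with $a=1/\kappa$ and $b=\gamma/\kappa$, where $3\gamma^2=1-\alpha$.
Then $R_{s,t}=\kappa Y_{s,t}$, where
\begin{align*}
Y_{s,t}=\sqrt{1-\sigma^2}\,e^{(\eta^2-\xi^2)/2},\qquad
\eta=\sqrt{1-\sigma^2}\,\xi+\sigma\zeta,\qquad
\sigma^2=\frac{\gamma^2t}{s+\gamma^2t}.
\end{align*}
The quadratic form $\eta^2-\xi^2$ in $(\xi,\zeta)$ has trace $0$ and determinant $-\sigma^2$, so its eigenvalues are $\pm\sigma$.
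Therefore $EY_{s,t}=1$.
Moreover, $EY_{s,t}^2$ is finite exactly when $\sigma<1/2$, that is, when $(1-\alpha)t<s$.
It is thus infinite at $(s,t)=(1-\alpha,1)$ and finite at $(1-\alpha,\alpha)$, $(1,1)$, and $(1,\alpha)$.

Let $\chi(x)=x-\ln(1+x)$, so that $0\le\chi(x)\le x^2/2$ for $x\ge0$ and $\chi(x)/x^2\to1/2$ as $x\to0$.
The right side of Eq.~\ref{eq:block} equals $E\chi(\kappa Y_{s,1})-E\chi(\kappa Y_{s,\alpha})$.
Denote its values at $s=1-\alpha$ and $s=1$ by $Q_2(\kappa)$ and $Q_3(\kappa)$.
They are continuous on $[0,\infty)$, vanish at $0$, and are nonnegative by Theorem \ref{th:main}.
The second moments and Fatou's lemma give
\begin{align*}
Q_3(\kappa)\le C\kappa^2,\qquad\lim_{\kappa\to0}Q_2(\kappa)/\kappa^2=\infty.
\end{align*}
Choose $\kappa_1>0$ with $0<Q_2(\kappa_1)\le T_2$ and $C\kappa_1^2/Q_2(\kappa_1)\le T_3/(4T_2)$.
For $N'=\lceil T_2/Q_2(\kappa_1)\rceil$, we obtain
\begin{align}
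N'Q_2(\kappa_1)\ge T_2,\qquad0\le N'Q_3(\kappa')\le T_3/2\quad(0\le\kappa'\le\kappa_1).\label{eq:Q}
\end{align}

\paragraph{Step 5: attaining the prescribed values.}
Concatenate $N$ blocks from Step 3 with parameter $\kappa$ and $N'$ blocks from Step 4 with parameter $\kappa'$. Then
\begin{align*}
C_3-T_3&=NG(\kappa)+N'Q_3(\kappa')-T_3,\\
C_2-T_2&=NG(\beta\kappa)+N'Q_2(\kappa')-T_2.
\end{align*}
The right sides are continuous on $[0,\kappa_0]\times[0,\kappa_1]$.
By Eqs.~\ref{eq:P} and \ref{eq:Q}, the first is negative on the side $\kappa=0$ and nonnegative on the side $\kappa=\kappa_0$.
The second is negative on $\kappa'=0$ and nonnegative on $\kappa'=\kappa_1$.
The Poincar\'e--Miranda theorem \citep{Kulpa97} states that two continuous functions with these boundary signs have a common zero in the rectangle.
At that zero $\kappa,\kappa'>0$, so it defines a model with $C_2=T_2$ and $C_3=T_3$.

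This model has $\bar\lambda=(Nd+N')/(4k)$, and $k$ is still free.
Take $k$ so large that $\bar\lambda<\lambda_0$, and write $\lambda_0-\bar\lambda=i/j$ with positive integers $i$ and $j$.
Consider the one-dimensional model $m(w)=w$, $\delta(w)=w^{2j}$.
Its discriminative learning coefficient is $1/(4j)$.
Its measure $\mu$ is carried by $\{\delta=0\}$, so $\Phi$ does not depend on $t$ and $C_2=C_3=0$.
Appending $4i$ copies of it gives $C_1=\lambda_0\ln(1/\alpha)$ and leaves $C_2$ and $C_3$ unchanged.
{\bf (End of Proof)}

\end{document}
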